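# Tight Complexity of Nonmonotone Inclusions through a Hyperbolic Perimeter

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonicity, cocoercivity, cohypomonotonicity, semimonotonicity and Lipschitz continuity are all quadratic inequalities between the increments of an operator. We determine the first-order oracle complexity of every class of Lipschitz equations defined by a fixed number of such inequalities. Each class defines a convex polygon in the hyperbolic plane. Its complexity is governed by the exponential of the length of an explicit part of the boundary, with constants that depend only on the number of inequalities. The upper bound nests error-corrected proximal steps without losing logarithmic factors, and it allows constraints. The lower bound holds for all randomized algorithms and uses only affine operators. For infinitely many inequalities, the same length determines the optimal linear rate up to a universal power.

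## 1 Introduction

Guarantees for nonmonotone games are usually proved one assumption at a time. The optimal complexity is known for monotone problems (Yoon & Ryu, 2021). Cohypomonotone and semimonotone problems have each required their own methods (Lee & Kim, 2021; Evens et al., 2023; Alacaoglu et al., 2024). When several assumptions hold together, even the correct condition number is unclear.

The difficulty already appears with two assumptions. Pethick et al. (2025) solve $L$-Lipschitz problems under the weak Minty variational inequality (MVI) for all $\rho>-1/L$, using an error correction to remove the logarithmic cost of approximating the proximal operator. They conjecture that an extra dependence on $\rho$ is unavoidable near $-1/L$. They also ask for an optimal method on this range in the cohypomonotone case. We consider a general form of these questions:

*Can the optimal complexity of a problem class be read off from the inequalities that define it?* (⋆)

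It can, for quadratic inequalities that hold between all pairs of points. Such inequalities define a hyperbolically convex set in the upper half-plane. We attach to it a condition number
$$\mathcal K(t)=\exp(\text{hyperbolic length of an arc of its boundary}),$$
where $t\ge0$ is the scale at which the arc stops (Definition 3.2). Our contributions are as follows.

(i) **Tight complexity** For any $m$ inequalities, the complexity is $\Theta(\mathcal K(0)\ln\frac1\epsilon)$ if the class is nonsingular. Otherwise it is of order $\mathcal K(\epsilon)$, up to a constant rescaling of $\epsilon$. All constants depend only on $m$ (Corollary 8.2). The lower bounds use affine operators, so nonlinear problems are no harder than linear ones up to these constants.

(ii) **One construction** All upper bounds come from nesting Algorithm 1, which turns a solver for one proximal stepsize into a solver for a larger one. Its cost is a universal constant times the exponential of a hyperbolic distance.

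(iii) **Arbitrary classes** For infinitely many inequalities, the optimal cost of halving the residual in a nonsingular class lies between $\mathcal K(0)$ and a universal power of it, up to constants.

Table 1: Oracle calls needed to make the residual at most $\epsilon$ times the initial distance to a solution.

| Reference | Class | Complexity | Constraints | Lower bound in all parameters |
|---|---|---|---|---|
| Yoon & Ryu (2021) | monotone | $\mathcal O(1/\epsilon)$ | ✗ | ✓ |
| Lee & Kim (2021) | cohypomonotone, $\rho>-\frac1{2L}$ | $\mathcal O(1/\epsilon)$ | ✗ | ✗ |
| Alacaoglu et al. (2024) | cohypomonotone, $\rho>-\frac1L$ | $\mathcal O(\frac1\epsilon\ln\frac1\epsilon)$ | ✓ | ✗ |
| Pethick et al. (2025) | weak MVI, $\rho>-\frac1L$ | $\mathcal O(1/\epsilon^2)$ | ✓ | ✗ |
| **This paper** | any $m$ inequalities, singular | $\mathcal K(\Theta(\epsilon))$ | ✓ | ✓ |
| **This paper** | any $m$ inequalities, nonsingular | $\mathcal K(0)\ln\frac1\epsilon$ | ✓ | ✓ |

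## 2 Related work

The weak MVI was introduced by Diakonikolas et al. (2021). Bi (2026) recently showed that the optimistic gradient method also covers $\rho>-1/L$ without constraints. Semimonotone inclusions are studied by Evens et al. (2023) and Alcantara et al. (2026). Representing an operator class by a planar region is the scaled relative graph approach of Ryu et al. (2022). Pates (2021) observed its connection with hyperbolic convexity, and Quan et al. (2024) applied it to semimonotone and angle-bounded operators.

For normal linear operators, optimal rates are described by the Green function of the spectrum (Driscoll et al., 1998). Azizian et al. (2020) used this viewpoint to obtain local rates and lower bounds for games. These results do not give global upper bounds for nonlinear operators.

Our algorithm combines two known devices. The first is the extragradient correction of an inexact proximal step, due to Solodov & Svaiter (1999) and used beyond monotonicity by Pethick et al. (2025). Jiang & Yoon (2026) develop anchored extra-proximal methods for monotone problems. The second is recursive regularization (Allen-Zhu, 2018; Chen & Luo, 2022; Lan et al., 2023).

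The lower bound uses the reduction to polynomials of Nemirovsky (1992), a simulation of randomized algorithms in the spirit of Chewi et al. (2023), and Carleman's differential inequality method (see Garnett & Marshall, 2005). Comparing a domain with the boundary of a hyperbolic convex hull is a classical theme in geometry (Epstein & Marden, 1987).

## 3 Preliminaries

We seek $z\in\mathbb R^d$ such that
$$0\in Sz:=Fz+Az. \tag{1}$$
For two points $(z,v),(z',v')\in\operatorname{gph}S$ we write $\Delta z=z-z'$ and $\Delta v=v-v'$.

**Assumption 3.1.** *In problem (1),*

(i) *$F$ is $L$-Lipschitz with $L>0$, and $A$ is maximally monotone.*

(ii) *Some $z^\star\in\operatorname{zer}S$ satisfies $\|z^0-z^\star\|\le R$, where $z^0$ is the starting point.*

(iii) *For a family $\mathcal Q$ of real triples with $q_1^2>4q_0q_2$, all pairs in $\operatorname{gph}S$ satisfy*
$$q_0\|\Delta z\|^2+q_1\langle\Delta z,\Delta v\rangle+q_2\|\Delta v\|^2\ge0\qquad\forall (q_0,q_1,q_2)\in\mathcal Q. \tag{2}$$

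Let $m=|\mathcal Q|$, which may be infinite. An *oracle call* is one evaluation of $F$ and one of a resolvent of $A$. An *$\epsilon$-solution* is a pair $(z,v)\in\operatorname{gph}S$ with $\|v\|\le\epsilon R$. The letter $C$ denotes universal constants.

Each inequality defines a closed disk $\{\lambda: q_0+q_1\operatorname{Re}\lambda+q_2|\lambda|^2\ge0\}$ on the Riemann sphere, which contains $\infty$ when $q_2\ge0$. Let $\Omega$ be the intersection of these disks. Then (2) says that
$$\lambda:=\tfrac{\|\Delta v\|}{\|\Delta z\|}\,e^{i\angle(\Delta z,\Delta v)}\in\Omega \tag{3}$$
for all distinct pairs. We call the class *singular* if $0\in\Omega$.

Equip the upper half-plane $\mathbb H$ with the hyperbolic metric $|d\lambda|/\operatorname{Im}\lambda$. The set $P=\Omega\cap\mathbb H$ is an intersection of hyperbolic half-planes, so it is hyperbolically convex. We assume throughout that $P\neq\emptyset$ and that $\Omega$ contains a point of modulus at least $L$. When $A\equiv0$, the latter only says that $L$ is not overestimated.

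For $x\in\mathbb R\setminus\Omega$, let $\Pi(x)$ be the unique maximizer of $\operatorname{Im}\lambda/|\lambda-x|^2$ over $P$. If $\infty\notin\Omega$, let $\Pi(\infty)$ be the maximizer of $\operatorname{Im}\lambda$. The map $\Pi$ is the hyperbolic nearest point projection onto $P$, extended to the ideal boundary.

**Definition 3.2.** *For $t\in[0,2L]$, let*
$$\mathcal K_-(t)=\exp\big(\text{length of }\Pi\text{ on }[-2L,-t]\big),\qquad \mathcal K_+(t)=\exp\big(\text{length of }\Pi\text{ on }[t,2L]\big).$$
*The value is $\infty$ if the interval meets $\Omega$. Set $\mathcal K=\min\{\mathcal K_-,\mathcal K_+\}$.*

**Example 3.3** (Finitely many inequalities). For $m<\infty$, the curve $\Pi$ on $[-2L,-t]$ is polygonal. Let $\nu_0,\dots,\nu_k$ be its endpoints and vertices, in order. The hyperbolic distance satisfies $4\cosh^2(\frac12 d_{\mathbb H}(\nu,\nu'))=|\nu-\bar\nu'|^2/(\operatorname{Im}\nu\operatorname{Im}\nu')$. Hence, up to a factor $4^k$,
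$$\mathcal K_-(t)\asymp\prod_{j=1}^k\frac{|\nu_{j-1}-\bar\nu_j|^2}{\operatorname{Im}\nu_{j-1}\operatorname{Im}\nu_j}. \tag{4}$$
For monotone $L$-Lipschitz operators and $t\le L$, the curve runs from $iL$ to $it$, and $\mathcal K(t)=L/t$.

## 4 Algorithmic construction

A proximal step with stepsize $\gamma$ solves an equation $v-xz=w$ on $\operatorname{gph}S$, with $x=-1/\gamma$. Problem (1) is the case $x=0$, $w=0$. We move from $x=-2L$ towards $x=0$, maintaining the following primitive.

A **halving routine at $x$** takes any $(z,v)\in\operatorname{gph}S$ and any $w\in\mathbb R^d$, and returns $(z',v')\in\operatorname{gph}S$ with
$$\|v'-xz'-w\|\le\tfrac12\|v-xz-w\|.$$

**Base case** At $x=-2L$, one forward-backward step is a halving routine:
$$z'=(\mathrm{id}+\tfrac1{2L}A)^{-1}\big(\tfrac{w-Fz}{2L}\big),\qquad v'=w-2Lz'+Fz'-Fz. \tag{5}$$
Indeed, monotonicity of $A$ gives $2L\|z'-z\|\le\|v+2Lz-w\|$, and the new residual is $Fz'-Fz$. This takes one oracle call, since $Fz$ is stored.

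We initialize by applying (5) with $z=z^0$ and $w=2Lz^0$. The resolvent is nonexpansive, so the resulting graph point satisfies
$$\|z-z^\star\|\le\tfrac32R,\qquad\|z-z^0\|\le\tfrac52R,\qquad\|v\|\le\tfrac{15}2LR. \tag{6}$$

**Links** A *link from $x$ to $x'$ with ratio $\kappa\ge1$* is a real Möbius map $\phi(\lambda)=\frac{\alpha+\beta\lambda}{\alpha'+\beta'\lambda}$ such that
$$\phi(x)=-1,\qquad\phi(x')=-\kappa,\qquad\phi(\Omega)\subseteq\{\operatorname{Re}\lambda\ge0\}\cup\{\infty\}.$$
For $p=(z,v)$, put $X(p)=\alpha z+\beta v$ and $Y(p)=\alpha'z+\beta'v$. By (3), the pair $(\Delta z,\Delta v)$ has the Gram matrix of two complex numbers with ratio $\lambda\in\Omega$. Therefore
$$\langle\Delta X,\Delta Y\rangle\ge0\quad\text{on }\operatorname{gph}S. \tag{7}$$
Moreover, $X+Y$ is a nonzero multiple of $v-xz$, and $X+\kappa Y$ is a nonzero multiple of $v-x'z$.

In these coordinates the graph is monotone, and the task is to enlarge the proximal stepsize from $1$ to $\kappa$. Algorithm 1 does this. It uses a halving routine $\mathsf H(p,u)$ for the residual $X+Y-u$.

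---

**Algorithm 1** Crossing a link

**Require:** $p\in\operatorname{gph}S$, target $w$, ratio $\kappa\geq 1$, routine $\mathsf H$

1: $\mu\leftarrow1/\kappa$, $c\leftarrow w$
2: **while** $\mu\le1$ **do**
3:  $u\leftarrow X(p)+Y(p)$
4:  **repeat** $\lceil10/\mu\rceil$ times
5:   $u\leftarrow(1-\mu)(u-Y(p))+\mu c$
6:   apply $p\leftarrow\mathsf H(p,u)$ three times
7:  $c\leftarrow\frac12(c+X(p))$, $\mu\leftarrow2\mu$

**Return** $p$

---

An exact proximal step would give $u-Y(p)=X(p)$. Using the left-hand side in line 5 is the error correction, and it is the reason three inner calls suffice. A logarithmic inner loop would instead be paid once per level of nesting.

## 5 Analysis of a single link (Algorithm 1)

By (7), $\mathrm d(p,p'):=\|\Delta X+\Delta Y\|$ is a metric on $\operatorname{gph}S$ that dominates $\|\Delta X\|$ and $\|\Delta Y\|$. Iterating $\mathsf H$ with a fixed target thus gives a Cauchy sequence. Since $\operatorname{gph}S$ is closed, $X+Y$ maps it onto $\mathbb R^d$.

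By Minty's theorem, the relation $\{(X(p),Y(p))\}$ is then maximally monotone. For every $\mu>0$ and $c$ there is therefore a unique $p^\star\in\operatorname{gph}S$ with
$$Y(p^\star)+\mu(X(p^\star)-c)=0.$$

**Proposition 5.1.** *For $\mu\in(0,1]$, lines 3–6 reduce $\mathrm d(p,p^\star)$ by a factor of at least $9$.*

*Proof.* Let $\xi=X(p)+Y(p)-u$. Let $\tilde X,\tilde Y,\tilde u$ be the deviations of $X(p),Y(p),u$ from $X(p^\star)$, $Y(p^\star)$ and $X(p^\star)+Y(p^\star)$. Since $\tilde u=\tilde X+\tilde Y-\xi$, inequality (7) gives
$$a^2:=\|\tilde u-\tilde Y\|^2\le\|\tilde u\|^2-\|\tilde Y\|^2+2\langle\xi,\tilde Y\rangle\le\|\tilde u\|^2-\tfrac12\|\tilde Y\|^2+2\|\xi\|^2.$$
Line 5 reads $\tilde u^+=(1-\mu)(\tilde u-\tilde Y)$. Line 6 then gives $\|\xi^+\|\le\frac18(\|\xi\|+\|\tilde Y\|+\mu a)$. With $V=\|\tilde u\|^2+4\|\xi\|^2$,
$$\begin{aligned}V^+&\le\big((1-\mu)^2+\tfrac3{16}\mu^2\big)a^2+\tfrac3{16}\big(\|\xi\|^2+\|\tilde Y\|^2\big)\\&\le(1-\tfrac\mu2)\big(a^2+\tfrac12\|\xi\|^2+\tfrac12\|\tilde Y\|^2\big)\le(1-\tfrac\mu2)V.\end{aligned}$$
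Initially $V=\mathrm d(p,p^\star)^2$, and at all times $\mathrm d(p,p^\star)^2=\|\tilde u+\xi\|^2\le\frac54V$. The claim follows from $\frac54e^{-5}<\frac1{81}$. $\square$

Line 7 converts this contraction of distances into a contraction of the residual without a factor $\ln\kappa$.

**Theorem 5.2.** *Given a link from $x$ to $x'$ with ratio $\kappa$, Algorithm 1 is a halving routine at $x'$. It calls the halving routine at $x$ at most $66\kappa$ times.*

## 6 Analysis of the nested scheme

### 6.1 Choosing the links

We nest Algorithm 1 along a chain of links that follows the boundary of $P$. A side of length $\ell$ needs one link of ratio $e^\ell$. Turning around a vertex needs a bounded number of links of bounded ratio.

**Theorem 6.1.** *Suppose Assumption 3.1 holds, $t\in[0,2L]$ and $\mathcal K_-(t)<\infty$. Then there is a deterministic halving routine at $-t$ whose number of oracle calls is at most*
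$$B(t):=\min\big\{C^m\mathcal K_-(t),\ (e\mathcal K_-(t))^{C}\big\}.$$

The routine stores a constant number of vectors per link. We have not optimized $C$.

### 6.2 Singular classes

If $0\in\Omega$, the chain cannot reach $x=0$. We instead solve $v+t(z-z^0)=0$ approximately for geometrically decreasing $t$.

**Theorem 6.2.** *Suppose Assumption 3.1 holds with $m<\infty$ and $0\in\Omega$. For $\epsilon\in(0,L]$, an $\epsilon$-solution can be found with at most $C^m\,\mathcal K_-\big(\frac{\epsilon}{36m}\big)$ oracle calls.*

### 6.3 Weak MVIs

The weak MVI compares points only with a solution, so it is not of the form (2). However, Theorem 6.1 implements the proximal steps of Pethick et al. (2025) at every reachable stepsize.

**Corollary 6.3.** *Suppose Assumption 3.1 holds, and that $\langle v,z-z^\star\rangle\ge\rho\|v\|^2$ on $\operatorname{gph}S$ for some $\rho\le0$. Let $\gamma\ge\frac1{2L}$ satisfy $\gamma>-\rho$ and $\mathcal K_-(1/\gamma)<\infty$. Then an $\epsilon$-solution can be found with*
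$$\mathcal O\Big(B(1/\gamma)\Big(1+\frac{\gamma^2L^2}{(\gamma+\rho)^2\epsilon^2}\Big)\Big)\quad\text{oracle calls.}$$

*Remark* 6.4. Assumption 3.1(i) alone gives $\operatorname{Re}\lambda\ge-L$, for which $\mathcal K_-(1/\gamma)=\gamma L/(1-\gamma L)$. This recovers the range $\rho>-1/L$. Further inequalities enlarge the range.

## 7 Linear convergence

If $0\notin\Omega$, then $\|\Delta v\|\ge\tau\|\Delta z\|$ with $\tau:=\min_{\lambda\in\Omega}|\lambda|>0$.

**Theorem 7.1.** *Suppose Assumption 3.1 holds and $\mathcal K_-(0)<\infty$. For $\epsilon\in(0,L]$, an $\epsilon$-solution can be found with at most $2+B(0)\lceil\log_2(8L/\epsilon)\rceil$ oracle calls.*

*Proof.* Start from (6) and iterate the halving routine at $0$ with target $w=0$. $\square$

*Remark* 7.2. The asymptotic rate does not require knowledge of $\mathcal Q$. A link is determined by $x$, $x'$ and the endpoints of the arc on which $\phi<0$. By slightly shrinking these arcs, we can make all data of a chain rational multiples of $L$, at the price of a factor $2$ in cost.

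Enumerate all such candidate chains. In round $k$, run the cheapest of the first $\lceil\sqrt k\rceil$ that has not yet failed, if there is one, and keep its output only if $\|v\|$ was halved. At most $\lceil\sqrt k\rceil$ of the first $k$ runs fail. Thus one method, knowing only $L$, uses at most $(2B(0)+o(1))\log_2\frac1\epsilon$ calls for every class at once.

## 8 Tightness

Let $A\equiv0$ and $\max_{\lambda\in\Omega}|\lambda|=L$. Define $N(\epsilon)$ as the least $N$ such that, in every dimension, some randomized algorithm with $N$ evaluations of $F$ outputs a point with $\|Fz\|\le\epsilon R$ with probability at least $\frac12$ on every instance. Queries and output are unrestricted.

**Theorem 8.1.** *The following bounds hold for every family $\mathcal Q$, even if $F$ is known to be affine.*

(i) *If $0\notin\Omega$, $\mathcal K(0)\ge8$ and $\epsilon<\tau/2$, then $N(\epsilon)\ge\frac1{37}\mathcal K(0)\ln\frac\tau{2\epsilon}$.*

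(ii) *If $17\epsilon<L$, then $N(\epsilon)\ge\frac1{37}\mathcal K(17\epsilon)-1$.*

The value $\mathcal K=\infty$ is allowed, and then no dimension-free guarantee exists. Replacing $F$ by $-F$ exchanges $\mathcal K_-$ and $\mathcal K_+$. Combining Theorems 6.2, 7.1 and 8.1 therefore gives our main result.

**Corollary 8.2.** *Let $A\equiv0$ and $\max_{\lambda\in\Omega}|\lambda|=L$.*

(i) *If $0\notin\Omega$, $\mathcal K(0)\ge8$ and $\epsilon\le\tau^2/(4L)$, then*
$$\tfrac1{74}\,\mathcal K(0)\ \le\ \frac{N(\epsilon)}{\ln(L/\epsilon)}\ \le\ \min\big\{C^m\mathcal K(0),\ \mathcal K(0)^C\big\}.$$

(ii) *If $0\in\Omega$, $m<\infty$ and $17\epsilon<L$, then*
$$\tfrac1{37}\,\mathcal K(17\epsilon)-1\ \le\ N(\epsilon)\ \le\ C^m\,\mathcal K\big(\tfrac\epsilon{36m}\big).$$

*Remark* 8.3. If $\mathcal K(0)<8$, then $\mathcal O(1)$ calls halve the residual, so (i) omits only well-conditioned classes. In (ii), suppose $\mathcal K(t)$ is finite for all $t>0$. The curve $\Pi$ then eventually follows a side that ends at $0$, so $t\mathcal K(t)$ has a limit $\mathcal K^\star\in(0,\infty)$ as $t\to0$. Hence $N(\epsilon)=\Theta(\mathcal K^\star/\epsilon)$ for small $\epsilon$, with constants depending only on $m$.

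## 9 Evaluating the formula

We first combine several semimonotonicity conditions, each of which only barely extends the reach of the previous one.

**Proposition 9.1.** *Let $L=b_0>\dots>b_n=0$ with $b_j\le b_{j-1}/4$. Let $\delta_j\in(0,1]$ and $a_j=(1+\delta_j)b_{j-1}$. Consider $L$-Lipschitz operators with*
$$\langle\Delta v+a_j\Delta z,\ \Delta v+b_j\Delta z\rangle\ge0,\qquad j=1,\dots,n.$$
*For $0<t\le b_{n-1}/2$, with constants depending only on $n$,*
$$\mathcal K(t)\asymp\frac{L}{\delta_1\cdots\delta_n\,t}.$$
*Adding $\|\Delta v\|\ge\tau\|\Delta z\|$ with $0<\tau\le b_{n-1}/2$ gives $\mathcal K(0)\asymp L/(\delta_1\cdots\delta_n\tau)$. The same estimates hold for $\mathcal K_-$ if $|\lambda|\le L$ is weakened to $\operatorname{Re}\lambda\ge-L$, which allows any $A$.*

Each narrow gap thus costs a factor $1/\delta_j$, and these factors multiply.

The case $n=1$ is cohypomonotonicity with $\rho\in(-\frac1L,-\frac1{2L}]$. For small $\epsilon/L$, its complexity is $\Theta\big(\frac{L}{(1+\rho L)\epsilon}\big)$. This answers the question on cohypomonotone problems in Pethick et al. (2025). Since cohypomonotonicity implies the weak MVI, it also shows that no algorithm for weak MVIs avoids a blow-up as $\rho\to-1/L$.

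For an infinite family, take the angle bound $\langle\Delta v,\Delta z\rangle\ge-\theta\|\Delta v\|\|\Delta z\|$ with $\theta\in[0,1)$. It corresponds to the triples $(\frac{\theta r}2,1,\frac\theta{2r})$ for $r>0$. Add $\tau\le|\lambda|\le L$. The boundary of $P$ follows a Euclidean ray, and $\ln\mathcal K(0)=\ln(L/\tau)/\sqrt{1-\theta^2}+\mathcal O_\theta(1)$. The complexity is therefore polynomial in $L/\tau$, of degree $\Theta(1/\sqrt{1-\theta^2})$.

## 10 Conclusion

The complexity of a class defined by quadratic inequalities between increments is governed by one hyperbolic length. For a fixed number of inequalities, it can be computed from the corners of a polygon through (4).

Two questions are left open. For curved boundaries we determine the complexity only up to a universal power, and we do not know whether linear and nonlinear problems share the same exponent. For conditions that refer only to a solution, such as the weak MVI, we obtain an upper bound but no matching formula.

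# Appendix

## A Preliminaries

Real Möbius maps, followed by conjugation if necessary, are isometries of $\mathbb H$, and they commute with the projection $\Pi$. After sending $x\notin\Omega$ to $\infty$, the set $\Omega$ is compact in $\mathbb C$ and $\Pi(x)$ is its highest point. This point is unique, because the geodesic between two points of equal height rises above them. Uniqueness and compactness make $\Pi$ continuous.

We call the geodesic ray from $\Pi(x)$ to $x$ the *normal ray to $x$*. We use four standard facts of hyperbolic geometry.

- $d_{\mathbb H}(\lambda,\lambda')\ge\big|\ln|\lambda/\lambda'|\big|$.
- A half-plane at distance $r$ from a point subtends an angle $4\arctan e^{-r}$ there.
- The angles that a boundary arc subtends at two points at distance $r$ differ by a factor of at most $e^r$.
- If $P$ is a compact convex polygon, the normal rays foliate $\mathbb H\setminus P$. As $x$ goes around $\mathbb R\cup\{\infty\}$, the point $\Pi(x)$ goes monotonically once around $\partial P$. A segment is regarded as a polygon with two sides.

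**Lemma A.1.** *Let $x\in(\mathbb R\cup\{\infty\})\setminus\Omega$, and let $\lambda$ lie on the normal ray to $x$.*

(i) *Seen from $\lambda$, every other point of $\Omega$ in the closed upper half-plane makes an angle of at least $\pi/2$ with $x$.*

(ii) *If $x'$ makes an angle of at most $\pi/4$ with $x$ at $\Pi(x)$, then there is a link from $x$ to $x'$ with ratio less than $e$.*

(iii) *For $\omega\in\Omega$, neither $\min\{|x|,|\omega|\}\ge3|\lambda|$ nor $\max\{|x|,|\omega|\}\le|\lambda|/3$ can hold.*

*Proof.* Normalize so that $x=\infty$ and $\Pi(x)=i$. The geodesic from $i$ to a point of modulus greater than one initially rises. By convexity, $\Omega$ therefore lies in the closed unit disk. Since $\lambda=ir$ with $r\ge1$, this gives (i).

For (ii), reflect so that $x'\ge\cot\frac\pi8$. Then $\phi(\zeta)=\frac{1+\zeta}{1-\zeta}$ is a link with ratio $\frac{x'+1}{x'-1}\le1+\sqrt2$.

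For (iii), return to the original coordinates and take $\operatorname{Im}\omega\ge0$. Either condition places $x$ and $\omega$ in a closed half-plane at distance at least $\ln3$ from $\lambda$. This half-plane subtends an angle of at most $4\arctan\frac13<\frac\pi2$, which contradicts (i). $\square$

## B Proofs for Section 5 (Analysis of a single link)

*Proof of Theorem 5.2.* Index the passes through the while loop by $j=0,\dots,J$. Then $\mu_j=2^j/\kappa$ and $\mu_J\in(\frac12,1]$. The number of calls to $\mathsf H$ is at most $\sum_j33/\mu_j\le66\kappa$.

Let $p_j$ and $c_j$ be the values at the start of pass $j$, and write $X_j=X(p_j)$. Define
$$G_j(p)=Y(p)+\mu_j(X(p)-c_j).$$
Let $p_j^\star$ be the zero of $G_j$, and let $d_j=\mathrm d(p_j,p_j^\star)$. Since $\kappa G_0=X+\kappa Y-w$, we must show that $\|G_0(p_{J+1})\|\le\frac12\|G_0(p_0)\|$.

Expanding squares and using (7) gives
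$$\mu_j\,\mathrm d(p,p')\le\|G_j(p)-G_j(p')\|\le\mathrm d(p,p'). \tag{8}$$
Line 7 gives
$$G_{j+1}(p)=G_j(p)+\mu_j(X(p)-X_{j+1}). \tag{9}$$
Proposition 5.1 yields $\mathrm d(p_{j+1},p_j^\star)\le d_j/9$. For $j<J$, by (8) and (9),
$$\mathrm d(p_j^\star,p_{j+1}^\star)\le\frac{\|G_{j+1}(p_j^\star)\|}{2\mu_j}=\tfrac12\|X(p_j^\star)-X_{j+1}\|\le\frac{d_j}{18}.$$
Hence $d_{j+1}\le d_j/6$. It follows that for $j<J$,
$$\|X_{J+1}-X_{j+1}\|\le\sum_{k=j+1}^J\tfrac{10}9d_k\le\tfrac43d_{j+1}\le\tfrac13d_j.$$
Also $\|G_J(p_{J+1})\|\le d_J/9\le\mu_Jd_J/3$. Summing (9) over $j<J$ at $p=p_{J+1}$, we obtain
$$\|G_0(p_{J+1})\|\le\tfrac13\sum_{j=0}^J\mu_jd_j\le\tfrac13\mu_0d_0\sum_{j\ge0}3^{-j}=\tfrac12\mu_0d_0\le\tfrac12\|G_0(p_0)\|,$$
where the last step is (8). $\square$

## C Proofs for Section 6 (Analysis of the nested scheme)

*Proof of Theorem 6.1.* By (5) and Theorem 5.2, a chain of links from $-2L$ to $-t$ with ratios $\kappa_1,\dots,\kappa_k$ gives a halving routine of cost at most $\prod_j66\kappa_j$. Let $\ell=\ln\mathcal K_-(t)$. We construct two chains.

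*Finite $m$.* The polygon $P$ has at most $m$ sides and at most $m$ vertices. The boundary points that project onto a given open side, or onto a given vertex, form an arc. So $[-2L,-t]$ splits into at most $2m+1$ intervals of these two kinds.

On a side interval, choose $\phi$ to map the disk of the corresponding inequality onto the right half-plane. In these coordinates, a point $-r$ projects to $ir$. Rescale $\phi$, and invert it if necessary. This gives a link across the interval whose ratio is the exponential of the length traversed by $\Pi$.

A vertex interval subtends an angle of at most $2\pi$ at the vertex. By Lemma A.1(ii), eight links of ratio less than $e$ cross it. The total cost is at most $(66e)^{8(2m+1)}e^\ell$.

*Arbitrary $m$.* Start from $x_0=-2L$. Let $x_{j+1}>x_j$ make an angle $\pi/4$ with $x_j$ at $\Pi(x_j)$, and truncate the last step at $-t$. By Lemma A.1(ii), each step is a link of ratio less than $e$.

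Group the steps by the integer part of the length of $\Pi$ on $[x_0,x_j]$. There are at most $1+\ell$ groups. Within a group, all points $\Pi(x_j)$ are within distance $1$ of the first. Seen from that first point, the untruncated intervals do not overlap, and each subtends an angle of at least $\pi/(4e)$. A group therefore has at most $\lfloor8e\rfloor=21$ untruncated steps. The total cost is at most $(66e)^{22(1+\ell)}$. $\square$

*Proof of Theorem 6.2.* Let $t=\epsilon/(36m)$. We may assume $\mathcal K_-(t)<\infty$. Choose $J$ with $2^Jt\in(L/2,L]$.

*Choice of shifts.* For $0\le j\le J$, the interval $[-2^{j+1}t,-2^jt]$ is covered by the complements of the $m$ disks. Each complement meets it in at most two intervals. So one complement contains an open subinterval of length $2^jt/(2m)$, and hence also the open disk with that diameter. Its center $-t_j$ satisfies
$$t_j\in[2^jt,2^{j+1}t],\qquad\operatorname{dist}(-t_j,\Omega)\ge t_j/(8m).$$

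*Continuation.* For $j=J,\dots,0$, we use the halving routine at $-t_j$ to achieve
$$\|v+t_j(z-z^0)\|\le t_jR. \tag{10}$$
Suppose (10) holds. Then $\|v+t_j(z-z^\star)\|\le2t_jR$. Applying (3) to $(z,v)$ and $(z^\star,0)$ gives $\|z-z^\star\|\le16mR$. Consequently
$$\|z-z^0\|\le17mR,\qquad\|v\|\le18mt_jR.$$
Since $t_{j-1}\le t_j\le4t_{j-1}$, the next stage starts with a residual of at most $55mt_{j-1}R$. By (6), the first stage starts with a residual of at most $18t_JR$. So $\lceil\log_2(55m)\rceil$ halvings per stage suffice. After stage $0$ we have $\|v\|\le36mtR=\epsilon R$.

*Cost.* The set $\Omega$ contains $0$ and a point of modulus at least $L$. Lemma A.1(iii) thus gives $s/3<|\Pi(-s)|<3s$ for $s\in[t,L]$. For $j<J$, the length of $\Pi$ on $[-t_j,-t]$ is therefore at least $\ln(2^j/9)$. This means $\mathcal K_-(t_j)\le9\cdot2^{-j}\mathcal K_-(t)$. Hence $\sum_{j\le J}\mathcal K_-(t_j)\le19\,\mathcal K_-(t)$, and Theorem 6.1 completes the proof. $\square$

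*Proof of Corollary 6.3.* Let $\eta=\gamma+\rho$. Start from (6) with $w=z+\gamma v$. In each iteration, set $w^+=w-\eta v$ and halve the residual $z+\gamma v-w^+$ three times.

With $\xi=z+\gamma v-w$, the weak MVI gives $\langle v,w-z^\star\rangle\ge\eta\|v\|^2-\langle v,\xi\rangle$. Therefore
$$\|w^+-z^\star\|^2\le\|w-z^\star\|^2-\tfrac12\eta^2\|v\|^2+2\|\xi\|^2,\qquad\|\xi^+\|^2\le\tfrac1{32}\big(\|\xi\|^2+\eta^2\|v\|^2\big).$$
So $\|w-z^\star\|^2+4\|\xi\|^2$ decreases by at least $\frac38\eta^2\|v\|^2$ per iteration. By (6), it is initially $\mathcal O(\gamma^2L^2R^2)$. Summing over the iterations proves the claim. $\square$

## D Proofs for Section 8 (Tightness)

### D.1 Reduction to polynomials

For a nonempty compact set $\Sigma\subseteq P$, let
$$E_N(\Sigma)=\inf_\chi\max_{\lambda\in\Sigma}|\lambda\chi(\lambda)|,$$
where $\chi$ ranges over real polynomials of degree at most $N$ with $\chi(0)=1$.

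**Lemma D.1.** *If $N$ evaluations suffice for accuracy $\epsilon$ on the affine instances of the class, then $E_N(\Sigma)\le2\epsilon$.*

*Proof.* Take $z^0=0$ and write $E=E_N(\Sigma)$. By Sion's minimax theorem, some probability measure $\sigma$ on $\Sigma$ satisfies $\int|\lambda\chi|^2d\sigma\ge E^2$ for all admissible $\chi$. The integrands lie in a finite-dimensional space. By Carathéodory's theorem, we may therefore take $\sigma=\sum_j\sigma_j\delta_{\lambda_j}$ finitely supported.

Let $M_0\in\mathbb R^{k\times k}$ be block diagonal, with $2\times2$ blocks that represent multiplication by the $\lambda_j$. Let $\zeta$ have blocks of norm $R\sqrt{\sigma_j}$. Then $\|\zeta\|=R$, and $\|M_0\chi(M_0)\zeta\|\ge ER$ for all admissible $\chi$.

On $\mathbb R^k\otimes\mathbb R^n$, put $M=M_0\otimes I_n$ and $y^\star=\zeta\otimes e_1$. The instance is
$$Fz=Q^\top M(Qz-y^\star),$$
where $Q$ is a uniformly random orthogonal matrix. It satisfies (2), since each block does.

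Fix the algorithm's random seed and treat its output as query $N+1$. Reveal $Q$ gradually, on the span $V$ of past queries and answers. Conditionally on what has been revealed, $Q$ is a uniformly random isometry from $V^\perp$ to $(QV)^\perp$. If the $j$th query $z_j$ has a new direction, we may thus generate its image as the normalized projection onto $(QV)^\perp$ of an independent standard Gaussian $\Gamma_j\in\mathbb R^{k\times n}$. We then reveal the preimage of $M(Qz_j-y^\star)$.

Let $U\subseteq\mathbb R^n$ be the span of the rows of $\Gamma_1,\dots,\Gamma_{N+1}$. The subspace $\mathbb R^k\otimes U$ is invariant under $M$ and contains every $\Gamma_j$. By induction,
$$Qz_j\in\operatorname{span}\{My^\star,\dots,M^{j-1}y^\star\}+\mathbb R^k\otimes U.$$
Projecting onto $\mathbb R^k\otimes U^\perp$ gives, for some admissible $\chi$,
$$\|Fz_{N+1}\|\ge\|M_0\chi(M_0)\zeta\|\operatorname{dist}(e_1,U)\ge ER\operatorname{dist}(e_1,U).$$
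The subspace $U$ is uniformly random of dimension $k(N+1)$. For large $n$, we have $\operatorname{dist}(e_1,U)\ge\frac12$ with probability at least $0.9$. The algorithm succeeds with probability at least $\frac12$, so $E/2\le\epsilon$. $\square$

### D.2 Decay of the Green function along the perimeter

Let $\Sigma\subset\mathbb H$ be a compact convex polygon that is not a point. In this subsection, $\Pi$ is the projection onto $\Sigma$.

Let $\mathcal D$ be the complement of $\Sigma\cup\bar\Sigma$ in the Riemann sphere, where $\bar\Sigma$ is the complex conjugate. Let $g$ be the Green function of $\mathcal D$ with pole at $\infty$, extended by zero. It is continuous on $\mathbb C$, positive and harmonic on $\mathcal D\setminus\{\infty\}$, and equal to $\ln|\lambda|+\mathcal O(1)$ at infinity. Its flux through level curves is $2\pi$, so
$$\int_{\{0<g\le a\}}|\nabla g|^2=2\pi a. \tag{11}$$
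Every real polynomial $r$ of degree at most $n$ satisfies the Bernstein–Walsh inequality (Ransford, 1995, Thm. 5.5.7):
$$|r(\lambda)|\le e^{ng(\lambda)}\max_\Sigma|r|. \tag{12}$$

Each $\lambda\in\mathcal D$, or its conjugate, lies on a unique normal ray or is its ideal endpoint. Let $h(\lambda)$ be the distance along the closed curve $\partial\Sigma$ from $\Pi(\infty)$ to the foot of that ray.

**Lemma D.2.** *If $h(\lambda)\ge T\ge2$, then $g(\lambda)\le37e^{-T}$.*

*Proof.* Map a side of $\Sigma$ into the imaginary axis, with $\Sigma$ on the left. Its normal rays and their conjugates become the half circles $\{e^{s+i\psi}:|\psi|<\pi/2\}$, where $s$ is arclength along the side. Thus $(s,\psi)$ are conformal coordinates, and locally we can arrange that $h=s$.

For all but finitely many $s\in(0,T)$, the level set $\{h=s\}$ consists of two such half circles. The function $g$ vanishes at their endpoints. Below, $\int_s$ denotes integration in $\psi$ over both. Define
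$$I(s)=\int_{\{h>s\}}|\nabla g|^2,\qquad H(s)=\max_{\{h=s\}}g.$$
The function $I$ is nonincreasing, and $-I'(s)=\int_s(g_s^2+g_\psi^2)$ for almost every $s$. Vertices contribute only downward jumps. The set $\{h>s\}$ avoids a neighborhood of $\infty$, so the maximum principle gives $g\le H(s)$ there.

We derive two differential inequalities. First, $g$ vanishes at both ends of an interval of length $\pi$, so Cauchy–Schwarz gives
$$H(s)^2\le\tfrac\pi4\int_sg_\psi^2\le-\tfrac\pi4I'(s). \tag{13}$$
By (11), $I(s)\le2\pi H(s)$. Hence $(1/I)'\ge\pi^{-3}$, and so $I(1)\le\pi^3$.

Second, apply Green's identity on $\{h>s\}$ to $g$ and $(g-a)_+$, and let $a\downarrow0$. With Wirtinger's inequality $\int_sg^2\le\int_sg_\psi^2$, this gives
$$I(s)=-\int_sg\,g_s\le\tfrac12\int_s(g^2+g_s^2)\le-\tfrac12I'(s).$$
Therefore $I(T-1)\le\pi^3e^{-2(T-2)}$.

Finally, $g(\lambda)\le H(s)$ for almost every $s\in(0,T)$. Integrating (13) over $[T-1,T]$ gives
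$$g(\lambda)^2\le\tfrac\pi4I(T-1)\le\tfrac14\pi^4e^{4-2T}.$$
The claim follows since $\pi^2e^2/2<37$. $\square$

### D.3 Proof of Theorem 8.1

Let $t=0$ in case (i) and $t=17\epsilon$ in case (ii). Claim (ii) is trivial if $\mathcal K(t)\le e^2$. So in both cases we may fix $T$ with $2\le T<\ln\mathcal K(t)$.

*An inscribed polygon.* In each of $[-2L,-t]$ and $[t,2L]$, choose finitely many points outside $\Omega$ whose consecutive projections onto $P$ have distances summing to at least $T$. If the interval misses $\Omega$, this is possible by the definition of length. Otherwise, let $x$ approach the first point of $\Omega$ from the endpoint $\pm2L$. By Lemma A.1(i), $\Pi(x)$ leaves every compact subset of $\mathbb H$, so the choice is again possible.

Let $\Sigma\subseteq P$ be the convex hull of these projections and of one point of $P$ with modulus at least $t$. Such a point exists because $t<L$. The chosen real points have the same projections onto $\Sigma$ as onto $P$. So, for the polygon $\Sigma$, both routes from $\infty$ to $[-t,t]$ have projected length at least $T$. That is, $h\ge T$ on $[-t,t]$.

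Now let $\lambda\in\mathbb H\setminus\Sigma$ with $|\lambda|\le t/3$. It lies on the normal ray to some $x$. Lemma A.1(iii), applied to $\Sigma$, gives $|x|<t$, and hence $h(\lambda)\ge T$. By Lemma D.2 and symmetry,
$$g(\lambda)\le37e^{-T}\qquad\text{whenever }|\lambda|\le t/3. \tag{14}$$

Suppose that $N$ evaluations suffice, and let $\chi$ be admissible.

*Case (i).* By (12) and (14), $1=\chi(0)\le\exp(37Ne^{-T})\max_\Sigma|\chi|$. Since $|\lambda|\ge\tau$ on $\Sigma$, Lemma D.1 gives
$$2\epsilon\ge E_N(\Sigma)\ge\tau\exp(-37Ne^{-T}).$$

*Case (ii).* The polynomial $r(\lambda)=\lambda\chi(\lambda)$ has degree at most $N+1$, and $r'(0)=1$. By Cauchy's estimate, $\max_{|\lambda|\le t/3}|r|\ge t/3$. Then (12), (14) and Lemma D.1 give
$$2\epsilon\ge E_N(\Sigma)\ge\tfrac{17\epsilon}3\exp\big(-37(N+1)e^{-T}\big).$$
Since $17/6>e$, this implies $N+1\ge e^T/37$.

Letting $T\uparrow\ln\mathcal K(t)$ proves both claims. $\square$

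## E Proofs for Section 9 (Evaluating the formula)

*Proof of Proposition 9.1.* Since $L\in\Omega$, we have $\mathcal K=\mathcal K_-$. Inequality $j$ removes the open disk with diameter $(-a_j,-b_j)$. Count $|\lambda|=L$ as circle $0$. Only consecutive circles intersect, so the vertices of $P$ are the points $\nu_j$ where circles $j-1$ and $j$ meet.

The outward bisector at $\nu_j$ ends in $[-a_j,-b_{j-1}]$. Hence $\Pi$ visits $\nu_1,\dots,\nu_n$ in order on $[-2L,-t]$.

*Vertices.* We have $b_{j-1}\le|\nu_j|\le2b_{j-1}$. Write $\nu_j=-u+iy$. For $j\ge2$,
$$y^2=(a_{j-1}-u)(u-b_{j-1})=(a_j-u)(u-b_j),$$
so
$$y^2\Big(\frac1{a_{j-1}-u}+\frac1{u-b_j}\Big)=\delta_jb_{j-1}.$$
Here $u\in(b_{j-1},2b_{j-1})$ and $a_{j-1}\ge4b_{j-1}$. For $j=1$, we have $y^2=L^2-u^2$ with $u>0$ and $L-u=\delta_1L(L-b_1)/(a_1+b_1)$. In both cases $\operatorname{Im}\nu_j\asymp b_{j-1}\sqrt{\delta_j}$.

*Endpoints.* Let $\lambda=\Pi(-t)$. Since $it\in P$, the definition of $\Pi$ gives $\operatorname{Im}\lambda\ge|\lambda+t|^2/(2t)$. Also $|\lambda+t|\ge t$, because the $n$th removed disk contains the open disk of radius $t$ around $-t$. So $\operatorname{Im}\lambda\ge t/2$ and $|\lambda+t|\le2t$. Thus $\Pi(-t)$ is within bounded distance of $it$. Likewise, $\Pi(-2L)$ is within bounded distance of $iL$. Formula (4) now gives
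$$\mathcal K(t)\asymp\frac1{\sqrt{\delta_1}}\cdot\prod_{j=1}^{n-1}\frac{b_{j-1}}{b_j\sqrt{\delta_j\delta_{j+1}}}\cdot\frac{b_{n-1}}{t\sqrt{\delta_n}}=\frac L{\delta_1\cdots\delta_n\,t}.$$

*Variants.* The inequality $|\lambda|\ge\tau$ adds one vertex, with modulus $\tau$ and real part $-\tau^2/a_n\ge-\tau/2$. This vertex is within bounded distance of $\Pi(0)=i\tau$, so the same product applies with $t=\tau$.

If circle $0$ is replaced by the line $\operatorname{Re}\lambda=-L$, then $\nu_1=-L+i\sqrt{\delta_1L(L-b_1)}$. All estimates are unchanged. $\square$
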